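# A Little Missing Relevant Information: Properly Learning Decision Trees from Almost Perfect Records Is Hard Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao, Greiner and Hancock showed that a decision tree is easy to learn when each training record shows exactly the attributes that the tree tested. This paper asks how nearly perfect the records must be. We let a fraction $\eta$ of them, which may depend on the instance, omit some tested values. All labels and all displayed values remain correct. Consider targets with $n$ attributes and at most $n$ leaves, and learners that must output a decision tree of any fixed error below $1/2$. Unless NP = RP, no polynomial-time learner tolerates $\eta=n^{-1/(\log\log n)^{\kappa}}$, for an absolute constant $\kappa$. This is almost tight, as we give polynomial-time learners for $\eta=n^{-\gamma}$, for every fixed $\gamma>0$. At $\eta=2^{-(\log n)^\alpha}$, with $0<\alpha<1$, time $n^{O((\log n)^{1-\alpha})}$ suffices, and the exponent $1-\alpha$ is optimal unless NP has randomized quasi-polynomial-time algorithms.

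## Introduction

Suppose a clinic wants to recover a doctor's diagnostic tree from her files. If each file lists the tests she ran, with their outcomes, the task is easy. Her first test appears in every file, so the learner can split on a test that is always present and recurse. This is the BuildDT algorithm of Rao, Greiner and Hancock [RGH94]. It runs in polynomial time and returns a tree no larger than the doctor's.

Now suppose that, for a few rare kinds of patient, some of the tests she ran were never written down. BuildDT may then find no test that is always present. One would expect an easy repair: split on a test that is almost always present, and accept a somewhat larger or less accurate tree. This paper shows that such a repair takes polynomial time when the damaged files are polynomially rare. If they are slightly more common, no polynomial-time repair exists unless NP = RP, even if the output may be a tree of any polynomial size with 49% error.

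The table gives our results for targets with at most $n$ leaves, a fixed error $\epsilon<1/2$, and decision-tree hypotheses. Here $0<\alpha<1$ is fixed, $\gamma>0$ is any small constant, and BPQP denotes bounded-error randomized time $2^{(\log n)^{O(1)}}$.

| Damaged fraction $\eta$ | Sufficient time | Insufficient time | Lower bound assumes |
|---|---|---|---|
| $n^{-\gamma}$ | $n^{O(1/\gamma)}$ | | |
| $n^{-1/(\log\log n)^\kappa}$ | $n^{O((\log\log n)^\kappa)}$ | every polynomial | NP $\ne$ RP |
| $2^{-(\log n)^\alpha}$ | $n^{O((\log n)^{1-\alpha})}$ | $n^{(\log n)^{1-\alpha-\gamma}}$ | NP $\not\subseteq$ BPQP |
| a constant in $(0,\epsilon/100]$ | $n^{O(\log n)}$ | $n^{(\log n)^{1-\gamma}}$ | NP $\not\subseteq$ BPQP |

In the last row, the speedup obtained in [RGH94] has essentially disappeared: time $n^{O(\log n)}$ is what Ehrenfeucht and Haussler [EH89] need to learn from ordinary complete examples, which carry no path information.

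The lower bound has two parts. First, a little damage makes it hard to find a good order for the tests. Second, a bad order is expensive. It performs tests that were superfluous for the patient at hand, and their outcomes, which the records never show, may include rare false alarms. The tree needs separate leaves for each alarm that might occur. We nest $r$ copies of an ordering problem of size $N$. The damage grows by a factor $r$ and the target grows to size $N^{O(r)}$, but the false alarms force $N^{\Omega(r^2)}$ leaves.

**Motivation and Related Work:** The original paper anticipates that relevant tests will sometimes be missing, and proposes a model with independent errors on each attribute. Greiner, Grove and Kogan [GGK97] develop the framework further, treating DNF formulae, imperfect blockers and other corruptions. Our omissions may depend on the instance and on one another. They are a restricted form of the nasty noise of [BEK02]. We know of no earlier result excluding polynomial-time tree learning when all but a vanishing fraction of the path records are perfect.

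For ordinary examples, NP-hardness is known when the hypothesis tree must be within a constant factor of the target's size [HJLT96; KST24a]. Stronger assumptions exclude all polynomial sizes [ABF+08; KST23], weak learning [KST24b], and arbitrary hypotheses [Var26]. Those reductions do not supply the target's paths, and with the paths their targets are easy to learn. For ordinary *noisy* examples, Feldman et al. [FGRW12] show that weakly learning decision lists by halfspaces is NP-hard. Our construction gives the corresponding statement for decision-tree hypotheses (Corollary 1).

Several ingredients are borrowed. We start from the PCP of Dinur, Harsha and Kindler [DHK15]. Decoding a small set of variable–value pairs into an assignment follows [ABMP01; DS04; Hir22], and our hashing step plays the role of the dispersers in [Uma99]. Self-composition was used to amplify tree-size gaps in [HJLT96]; ours is a lexicographic product. Charging a tree for improbable answers is the idea behind asymmetric Prover–Delayer games [BGL10].

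## Framework

**Standard Model of Learning:** Instances $x\in\{0,1\}^n$ are drawn independently from an unknown distribution $P$ and labeled by an unknown tree $d_T$ with labels in $\{0,1\}$. The error of a hypothesis is
$$Err(h)=\Pr_{x\sim P}[h(x)\ne d_T(x)].$$
We write $|h|$ for the number of leaves of a tree. As in Definition 1 of [RGH94], learning is *proper*: the learner must write down a decision tree. Its size is limited only by the running time. Logarithms are base 2.

**Model of "Careless Blocking":** A *record* is a string in $\{0,1,*\}^n$ together with a label. Two partial assignments are *compatible* if they have a common completion. The perfect blocker $\beta$ shows the values that $d_T$ tests on $x$ and replaces the others by $*$.

**Definition 1 (Careless blocker)** *A function $\tilde\beta:\{0,1\}^n\to\{0,1,*\}^n$ is $\eta$-careless for $d_T$ and $P$ if*

1. *$\tilde\beta(x)$ is always obtained from $\beta(x)$ by replacing zero or more values by $*$, and*
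2. *$\Pr_{x\sim P}[\tilde\beta(x)\ne\beta(x)]\le\eta$.*

*The learner receives the records $\langle\tilde\beta(x),d_T(x)\rangle$.*

**Definition 2 (Tolerance)** *A learner tolerates rate $\eta(n)$ at error $\epsilon$ if the following holds for all large $n$. For every target with at most $n$ leaves, every $P$, and every $\eta(n)$-careless blocker, it outputs with probability at least $2/3$ a decision tree $h$ with $Err(h)\le\epsilon$.*

## Results for Decision Trees

We first show what an efficient learner can tolerate, and then that little more is possible.

**A Tolerant Learner:** The FilterDT algorithm of Figure 1 splits on an attribute that is rarely blocked, sending the records that block it to both children. If it finds no such attribute, it discards the records at that node and starts again.

```
Algorithm FilterDT( S: multiset of records, θ )
  While S has two different labeled records that are compatible
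      discard one copy of each
  Return Grow( empty assignment )

Procedure Grow( λ: partial assignment )
  Let S_λ be the records of S that are compatible with λ
  If S_λ is empty, or consists of copies of one record
      Return a leaf with that record's label (0 if empty)
  If some attribute a outside λ is blocked in at most θ|S_λ| records of S_λ
      Return a node testing a, with children Grow(λ, a=0), Grow(λ, a=1)
  Discard S_λ from S, abandon the tree, and restart from the root
```

Figure 1: The FilterDT algorithm

**Theorem 1** *Let $d_T$ have at most $s$ leaves, let $\epsilon,\delta\in(0,1)$, and let $k\ge1$ be an integer. Draw*
$$m=\left\lceil \tfrac{8}{\epsilon}\left(s\ln 2+\ln\tfrac1\delta\right)\right\rceil$$
*perfect records, and let an adversary replace at most $\eta m$ of them arbitrarily, where $\eta\le\frac{\epsilon}{8}m^{-1/k}$. With $\theta=\frac12m^{-1/k}$, FilterDT runs in time $(4n)^k\,\mathrm{poly}(m,n)$ and returns a tree with at most $m(4n)^k$ leaves. With probability at least $1-\delta$, its error is at most $\epsilon$.*

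**Proof.** *Discarded records.* We claim that replaced records make up at least a fraction $\theta$ of each discarded batch. This holds for the initial pairs, because different perfect records are incompatible.

Consider a discarded set $S_\lambda$. We may assume it contains an unreplaced record $\rho$. Follow $\lambda$ down $d_T$ until reaching a leaf or a test outside $\lambda$. The path of every unreplaced record in $S_\lambda$ passes through this node. If the node were a leaf, $\lambda$ would extend $\rho$. Every record in $S_\lambda$ would then be compatible with $\rho$, hence equal to it, and Grow would have returned a leaf. So the node tests an attribute outside $\lambda$. More than $\theta|S_\lambda|$ records of $S_\lambda$ block that attribute, and all of them were replaced. This proves the claim.

Thus at most $\eta m+\eta m/\theta\le\epsilon m/2$ records are replaced or discarded.

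*Error.* The output classifies every completion of a retained record according to that record's label. Hence the leaves of $d_T$ on which it makes any mistake contain at most $\epsilon m/2$ of the sampled instances. For a fixed set of leaves with probability above $\epsilon$, the Chernoff bound gives this event probability at most $e^{-\epsilon m/8}$. A union bound over at most $2^s$ sets proves the error guarantee.

*Size and time.* Consider a subtree, possibly unfinished, whose root has at most $R$ records. Call a node $\lambda$ in it *heavy* if $|S_\lambda|>2\theta R$, and put $\phi(\lambda)=|S_\lambda|-\theta R$.

A child's $\phi$ is at most its parent's. A split duplicates at most $\theta R$ records, so the sum of the two children's $\phi$ is also at most the parent's. Consequently, the heavy nodes without heavy children have total $\phi$ at most $R$. Each has $\phi>\theta R$, so there are at most $1/\theta$ of them.

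There are therefore at most $n/\theta$ heavy internal nodes. Removing them leaves at most $2n/\theta$ subtrees, each of which is a leaf or has at most $2\theta R$ records at its root. Since $(2\theta)^km=1$, the whole tree has at most $(2n/\theta)^k=m(4n)^k$ leaves. There are at most $m$ restarts. ∎

To obtain the upper bounds in the table, take $s=n$ and $\delta=1/6$. By Markov's inequality, an $\eta$-careless blocker damages at most $6\eta m$ records with probability at least $5/6$. For fixed $\epsilon$ and $0<\eta\le\epsilon/100$, take $k=\lceil\log m/\log(\epsilon/(48\eta))\rceil$. The running time is
$$n^{O(1+\log n/\log(1/\eta))}.$$

If a DNF hypothesis were acceptable, we could stop after the first loop and return the disjunction of the retained positive records. At most $3\eta m$ records are then replaced or discarded, so the same error argument handles a replaced fraction $\epsilon/6$ in polynomial time. The difficulty below lies in producing a tree.

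**Limits on Every Learner:** Our main result shows that the trade-off in Theorem 1 is close to the best possible.

**Theorem 2** *There is an absolute constant $\kappa$ such that the following hold for every fixed error $\epsilon\in(0,1/2)$.*

1. *Unless* NP = RP*, no polynomial-time learner tolerates rate $n^{-1/(\log\log n)^\kappa}$.*
2. *Fix $0<\alpha<1$ and $0<\gamma<1-\alpha$. Unless* NP $\subseteq$ BPQP*, no learner running in time $n^{(\log n)^{1-\alpha-\gamma}}$ tolerates rate $2^{-(\log n)^\alpha}$.*

The lower bound for constant rates follows from part 2 by taking $\alpha$ small. We prove the theorem through three lemmas.

**Ordering the Tests Is Hard:** We begin with a problem about matrices.

**Definition 3 (Table)** *A table is a matrix $M:V\times C\to\{0,1,*\}$ with a distribution $\mu$ on its rows. Each column has exactly one 1, and each row has at least one. An ordering of the columns serves row $v$ if the first entry of $v$ other than 0 is a 1. The loss of the ordering is the probability of the rows it does not serve.*

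We use one external result.

**Fact 1** ([DHK15, Theorem 5.1], written as a constraint system) *There are a constant $\kappa_1$ and a polynomial-time reduction with the following properties. Given a Boolean formula of large length $\nu$, put $q=\lceil(\log\log\nu)^{\kappa_1}\rceil$. The reduction produces a multiset $W$ of constraints, each on at most $q$ variables and each presented by the list of its satisfying assignments. If the formula is satisfiable, some assignment satisfies all the constraints. Otherwise, no assignment satisfies more than a fraction $\nu^{-1/q}$.*

The lists have polynomial length because the verifier is a projection verifier: one answer, from an alphabet of at most polynomial size, determines the others. An empty list certifies unsatisfiability, so we assume that none occurs.

**Lemma 1** *There is a constant $\kappa_0$ for which the following holds. From a formula of large length $\nu$, one can construct in polynomial time a table with at most $N$ columns, where $N$ is a fixed power of $\nu$. If the formula is satisfiable, some ordering has loss at most*
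$$\eta_0=N^{-1/(\log\log N)^{\kappa_0}}.$$
*Otherwise, every ordering has loss at least $1/4$.*

**Proof.** Apply Fact 1. A *choice* is a pair $(y,\sigma)$ of a variable and a value that occurs in some listed assignment. Repeat all constraints equally often, so that $|W|$ is at least the number of choices. Let $\deg(y)$ be the number of constraints containing $y$.

Put $g=\lfloor\nu^{1/q^2}/64\rfloor$ and choose a prime $p$ with $g|W|\le p\le2g|W|$. Identify the choices with distinct elements of $\mathbb F_p$, and let $U=\mathbb F_p^2$. For a choice $\ell=(y,\sigma)$, define
$$\Gamma(\ell)=\{(u_1,u_2)\in U:\ u_1\ell+u_2\in\{0,\ldots,\deg(y)-1\}\}.$$
Under the uniform distribution on $U$, these events are pairwise independent, and $\Gamma(\ell)$ has probability $\deg(y)/p$.

The rows of the table are $U\cup W$. The distribution $\mu$ spreads probability $1/2$ uniformly over each part. There are two kinds of column, and all entries not mentioned are 0.

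- For each constraint $w$ and each satisfying assignment $f$ of $w$, column $(w,f)$ has 1 in row $w$ and $*$ in the rows $\bigcup_{\ell\in f}\Gamma(\ell)$.
- For each $u\in U$, column $u$ has 1 in row $u$ and $*$ in every row of $W$.

Suppose one assignment satisfies all the constraints. Put the columns $(w,f)$ that agree with it first, then the columns $u$, and then the rest. The only unserved rows lie in the sets $\Gamma(\ell)$ of that assignment's choices. The loss is at most $\sum_y\deg(y)/p\le q/g$. Let $N$ be a fixed power of $\nu$ bounding the number of columns. For $\kappa_0=2\kappa_1+1$ and large $\nu$, we have $q/g\le\eta_0$.

Now suppose the formula is unsatisfiable, and fix an ordering. We may assume it serves at least half of $W$. For each served $w$, take the first column $(w,f)$. This column precedes every column $u$. Let $L$ be the set of choices occurring in these assignments $f$. Every row of $\bigcup_{\ell\in L}\Gamma(\ell)$ is then unserved. Put
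$$\Lambda=\sum_{(y,\sigma)\in L}\deg(y)/p.$$

We claim that $\Lambda>1$. Otherwise, the average constraint involves the variables of at most $p/|W|\le2g$ choices in $L$. By Markov's inequality, at least a quarter of the constraints are both served and involve at most $8g$ such choices. Give each variable an independent uniform value from its choices in $L$, or an arbitrary value if it has none. The expected satisfied fraction is at least
$$\tfrac14(8g)^{-q}>\nu^{-1/q},$$
contrary to Fact 1.

For a uniform $u\in U$, let $Z$ count the $\ell\in L$ with $u\in\Gamma(\ell)$. Pairwise independence gives
$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\Lambda^2}{\Lambda+\Lambda^2}\ge\frac12.$$
So at least half of $U$ is unserved, and the loss is at least $1/4$. ∎

**Nesting the Table:** Fix a table with at most $N$ columns, where $N\ge2$. Put
$$D=N^6,\qquad \pi_k=N^{-3k},\qquad A_0=\{0,1\},\qquad A_k=C\times[D]\times A_{k-1}.$$
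At level $k$, the attributes are the elements of $A_k$. We call $\{c\}\times\{i\}\times A_{k-1}$ a *block*. The $D$ blocks with first coordinate $c$ form the *group* of column $c$.

We define recursively a random label $b$, a string $\rho\in\{0,1,*\}^{A_k}$, and a completion $x$ of $\rho$.

At level 0, choose $b$ uniformly. Set attribute $b$ to 1 and attribute $1-b$ to 0, in both $\rho$ and $x$. Both attributes are called *decisive*.

At level $k\ge1$, independently draw $v_k\sim\mu$, a uniform $j_k\in[D]$, and one level-$(k-1)$ triple $(b,\rho',x')$. Keep the label $b$, and fill each block $(c,i)$ as follows.

| Condition | Block of $\rho$ | Block of $x$ |
|---|---|---|
| $M(v_k,c)=1$ and $i=j_k$ | $\rho'$ | $x'$ |
| $M(v_k,c)=*$ | all $*$ | fresh independent bits, each 1 with probability $\pi_k$ |
| otherwise | all 0 | all 0 |

A 1 generated in the second line is a *level-$k$ alarm*. Copies of decisive attributes remain decisive, and copies of alarms keep their levels. If $v_k$ has several 1s, the same $x'$ is used in every copy.

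Stop at a level $r\ge1$. Since $|A_r|\le2N^{7r}$, we have $|A_r|^2\le n$ for
$$n=N^{16r}.$$
Add dummy attributes to bring the total to $n$. They are $*$ in $\rho$ and 0 in $x$.

Write $Q$ for the distribution of $(x,b)$, and put $Err_Q(h)=\Pr_Q[h(x)\ne b]$. The string $\rho=\rho_e$ depends only on the *case*
$$e=(v_r,j_r,\ldots,v_1,j_1,b).$$
Both $\langle\rho_e,b\rangle$ and $Q$ can be sampled without knowing a good ordering.

**A Good Ordering Gives Almost Perfect Records:**

**Lemma 2** *Suppose some ordering has loss at most $\eta_0$. Then there are a target with at most $n$ leaves, a distribution $P$, and an $r\eta_0$-careless blocker whose records are distributed exactly as $\langle\rho_e,b\rangle$. Every hypothesis satisfies*
$$Err_Q(h)\le Err(h)+r\eta_0.$$
*Moreover, some decision list $h$ has $Err_Q(h)\le r\eta_0$.*

**Proof.** Call a case *clean* if the ordering serves all of $v_1,\ldots,v_r$. Otherwise call it *damaged*. Damaged cases have probability at most $r\eta_0$.

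Each column has exactly one 1. Hence, for every $a\in A_r$, there is exactly one case $e$ with $\rho_e(a)=1$. Call this case the *owner* of $a$. Every case owns at least one attribute, because every row has a 1.

Order $A_r$ lexicographically, using the given ordering on $C$. For a clean case, the first entry of $\rho_e$ other than 0 is a 1. This follows by induction on the level: the first block that is not all 0 is a copy of $\rho'$.

For a clean case, put $\tau_e=\rho_e$. For a damaged case, obtain $\tau_e$ from $\rho_e$ by changing every $*$ in $A_r$ to 0. In both situations, the first entry of $\tau_e$ other than 0 is a 1, at an attribute owned by $e$.

The target scans $A_r$ in order until it finds a 1, and outputs 0 if there is none. Suppose it stops at $a$, and let $e$ be the owner of $a$. It then tests, in order, the later attributes that $\tau_e$ specifies. It outputs the label $b$ of $e$ if all agree with $\tau_e$, and outputs $1-b$ at the first disagreement. The number of leaves is at most
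$$1+|A_r|(|A_r|+1)/2\le n.$$
On every completion of $\tau_e$, the perfect record is exactly $\langle\tau_e,b\rangle$.

Define $P$ by drawing $e$ and $x$ as above. If $e$ is clean, keep $x$. If it is damaged, use instead the instance $z_e$ that has 1s exactly at the attributes owned by $e$. In either situation the instance completes $\tau_e$, so its target label is $b$.

Put $\tilde\beta(z_e)=\rho_e$ for damaged $e$, and $\tilde\beta=\beta$ elsewhere. No other case can produce $z_e$, since its instances have a 1 at an attribute that $e$ does not own. So this blocker is well defined, is $r\eta_0$-careless, and produces the stated records.

The labeled instance from $P$ coincides with the one from $Q$ on clean cases, which proves the inequality. Finally, the decision list that scans for the first 1 and outputs its owner's label is correct on every clean case. ∎

**Without a Good Ordering, Small Trees Fail:**

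**Lemma 3** *If every ordering has loss at least $1/4$, then every decision tree $h$ satisfies*
$$Err_Q(h)\ \ge\ \frac12-\frac12\left(e^{-r/50}+\frac rN+|h|\,N^{-3r^2/200}\right).$$

**Proof.** We may remove tests of dummy attributes and repeated tests. Let $Y$ be the number of distinct levels at which $h$ reads an alarm before it first reads a decisive attribute. Put $Y=\infty$ if it never reads a decisive attribute.

Changing $b$, with all other random choices fixed, changes only the values of the decisive attributes. Therefore
$$Err_Q(h)\ge\tfrac12\Pr[Y=\infty].\tag{1}$$
We show that a finite $Y$ is unlikely to be small, and then that a small tree makes it unlikely to be large.

*Step 1: a marginal bound.* Call an attribute *marked* if it is decisive or has value 1. At level $k$, each fixed attribute is marked with probability at most $\pi_k$. This is trivial for $k=0$. For $k\ge1$, condition on $v_k$ and consider an attribute in group $c$. According as $M(v_k,c)$ is 0, $*$ or 1, the probability is 0, $\pi_k$, or at most $\pi_{k-1}/D\le\pi_k$.

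*Step 2: few alarms are unlikely.* Let $B_k(t)=\Pr[\mathrm{Bin}(k,1/5)\le t]$. We prove by induction that every tree on $A_k$, of any size, satisfies
$$\Pr[Y\le t]\le B_k(t)+k/N\qquad\text{for every integer }t.\tag{2}$$
The case $k=0$ is immediate. For $k\ge1$, extend $h$ so that it reads every attribute on every path. This can only decrease $Y$.

Put $K=N^{3k+1}$. Each group has at least $D^k\ge K$ attributes. Run $h$ on the all-zero instance, and order the columns by the time at which $h$ reads the $K$th attribute of their group. This ordering depends only on $h$.

Let $\omega$ consist of $v_k$ and the fresh random bits of level $k$. Call a group $c$ *active* if $M(v_k,c)=1$. Let $x^\circ$ be $x$ with all active groups set to zero. Thus $x^\circ$ depends only on $\omega$, and its only 1s are level-$k$ alarms.

Let $G$ be the event that, on $x^\circ$, the tree reads an alarm after having read at most $NK$ attributes of active groups. This event depends only on $\omega$. We claim that
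$$\Pr[G]\ge1/5.\tag{3}$$

With probability at least $1/4$, the ordering does not serve $v_k$. Fix such a row. Its first entry other than 0 is a $*$, say in column $c$. When the all-zero run reads the $K$th attribute of group $c$, it has read fewer than $K$ attributes of each active group. The probability that one of those $K$ attributes of group $c$ is an alarm is
$$1-(1-\pi_k)^K\ge1-e^{-N}.$$
The run on $x^\circ$ follows the all-zero run until its first alarm, so $G$ then holds. Since $\frac14(1-e^{-N})\ge\frac15$, this proves (3).

Let $F$ be the event that $G$ holds and that some active-group attribute read on $x^\circ$ before the first alarm is marked in $x$. Given $\omega$, these are at most $NK$ fixed attributes. An attribute $(c,i,a)$ among them is marked only if $i=j_k$ and $a$ is marked in $x'$. The variables $j_k$ and $x'$ are independent of each other and of $\omega$. Step 1 therefore gives
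$$\Pr[F]\le NK\pi_{k-1}/D=1/N.\tag{4}$$

Define $Y'$ like $Y$, but counting only levels below $k$. Always $Y\ge Y'$. If $G$ holds and $F$ does not, the runs on $x$ and $x^\circ$ agree up to the first level-$k$ alarm, and no decisive attribute precedes that alarm. In this event $Y=Y'+1$.

Once $\omega$ and $j_k$ are fixed, $h$ acts as a decision tree on $x'$, and $Y'$ is that tree's alarm count. The induction hypothesis thus applies conditionally. Using (3), (4) and $B_{k-1}(t-1)\le B_{k-1}(t)$, we obtain
$$
\begin{aligned}
\Pr[Y\le t]
&\le\Pr[F]+\Pr[G,\ Y'\le t-1]+\Pr[\neg G,\ Y'\le t]\\
&\le\frac kN+\Pr[G]\,B_{k-1}(t-1)+(1-\Pr[G])\,B_{k-1}(t)\\
&\le\frac kN+\frac15B_{k-1}(t-1)+\frac45B_{k-1}(t)\\
&=\frac kN+B_k(t).
\end{aligned}
$$
This proves (2). Now take $k=r$ and $t=\lfloor r/10\rfloor$. Hoeffding's inequality gives
$$\Pr[Y\le t]\le e^{-r/50}+r/N.\tag{5}$$

*Step 3: many alarms require many leaves.* Condition on the case $e$. Each attribute is now either constant or a copy of a random bit from one particular level. Bits from different levels are independent.

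If $t<Y<\infty$, the path to the leaf reached requires the value 1 of random bits from at least $t+1$ different levels. Any fixed leaf with this property is reached with conditional probability at most
$$\pi_1\pi_2\cdots\pi_{t+1}=N^{-3(t+1)(t+2)/2}\le N^{-3r^2/200}.$$
Summing over leaves and averaging over $e$ gives
$$\Pr[t<Y<\infty]\le|h|\,N^{-3r^2/200}.\tag{6}$$
The lemma follows from (1), (5) and (6). ∎

**Proof of Theorem 2:** Put $\xi=(1/2-\epsilon)/4$. Suppose a learner tolerates rate $\eta(n)$ in time $T(n)$. Given a formula, construct the table of Lemma 1. Suppose we can choose $r$, with $n=N^{16r}$, so that
$$
T(n)\le n^{r/1600}=N^{r^2/100},\qquad
r\eta_0\le\min\{\eta(n),\xi\},\qquad
e^{-r/50}+\frac rN+N^{-r^2/200}\le2\xi.\tag{7}
$$

Run the learner on independent records $\langle\rho_e,b\rangle$. Reject if it does not output a tree $h$ within $T(n)$ steps. Otherwise, use fresh samples to estimate $Err_Q(h)$ to within less than $\xi$, with confidence $0.99$. Accept if the estimate is below $\epsilon+2\xi$.

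If the formula is satisfiable, Lemma 2 shows that the records come from a legitimate learning problem. With probability at least $2/3$, the output has $Err_Q(h)\le\epsilon+\xi$. If the formula is unsatisfiable, Lemma 3 and $|h|\le T(n)$ give
$$Err_Q(h)\ge1/2-\xi=\epsilon+3\xi.$$
Hence we decide satisfiability with bounded error in time polynomial in $n$ and $T(n)$. It remains to choose $r$.

For part 1, $T$ is a polynomial. Choose a constant $r$ large enough that $T(n)\le n^{r/1600}$ for large $n$ and $e^{-r/50}\le\xi$. Put $\kappa=\kappa_0+1$. For large $N$,
$$r\eta_0=r\,n^{-1/(16r(\log\log N)^{\kappa_0})}\le n^{-1/(\log\log n)^\kappa},$$
and (7) holds. The algorithm runs in polynomial time. Thus NP $\subseteq$ BPP, which implies NP = RP.

For part 2, put $\alpha'=\alpha+\gamma/2$ and $r=\lceil(\log N)^{(1-\alpha')/\alpha'}\rceil$. Then
$$\log N=\Theta((\log n)^{\alpha'}),\qquad
r=\Theta((\log n)^{1-\alpha'}),\qquad
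\log\frac1{r\eta_0}=(\log n)^{\alpha'-o(1)}.$$
Since $\alpha<\alpha'<\alpha+\gamma$, all three conditions in (7) hold for large $N$. Both $n$ and $T(n)$ are quasi-polynomial in the length of the formula. Thus NP $\subseteq$ BPQP. ∎

**Completely Specified Samples:** The construction also applies to agnostic learning without any blocker.

**Corollary 1** *Fix $\epsilon\in(0,1/2)$. Unless* NP = RP*, no polynomial-time algorithm does the following. It receives complete labeled examples from an arbitrary distribution on which some decision list has error at most $n^{-1/(\log\log n)^\kappa}$, and outputs with probability at least $2/3$ a decision tree of error at most $\epsilon$.*

**Proof.** Repeat the proof of Theorem 2(1), giving the learner samples from $Q$. For a satisfiable formula, the last assertion of Lemma 2 supplies the promised list. ∎

## Summary

Perfect path records make decision trees easy to learn. We have shown that, at fixed accuracy, polynomial-time learning survives damage to a fraction $n^{-\gamma}$ of the records. Unless NP = RP, it does not survive omissions from a fraction $n^{-1/(\log\log n)^\kappa}$. At rates $2^{-(\log n)^\alpha}$, and at small constant rates, the running time of FilterDT has the optimal power of $\log n$ in its exponent, unless NP $\subseteq$ BPQP.

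The lower bounds require the hypothesis to be a tree, and they use omissions that depend on the instance. They make no claim about independent omissions. The rates between $n^{-\Omega(1)}$ and $n^{-1/(\log\log n)^\kappa}$ remain open. This gap comes only from Fact 1. If that fact held with constant $q$, as the sliding scale conjecture predicts (see [DHK15]), the same proof would show that time $n^k$ cannot tolerate some rate $n^{-\Omega(1/k)}$ unless NP = RP. That would match Theorem 1 up to a constant in the exponent.

## References

[ABF+08] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences*, 74(1), 2008.

[ABMP01] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1), 2001.

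[BEK02] N. Bshouty, N. Eiron, and E. Kushilevitz. PAC learning with nasty noise. *Theoretical Computer Science*, 288(2), 2002.

[BGL10] O. Beyersdorff, N. Galesi, and M. Lauria. A lower bound for the pigeonhole principle in tree-like resolution by asymmetric Prover–Delayer games. *Information Processing Letters*, 110(23), 2010.

[DHK15] I. Dinur, P. Harsha, and G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *STOC*, 2015. arXiv:1505.06362.

[DS04] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5), 2004.

[EH89] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3), 1989.

[FGRW12] V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing*, 41(6), 2012.

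[GGK97] R. Greiner, A. Grove, and A. Kogan. Knowing what doesn't matter: Exploiting the omission of irrelevant data. *Artificial Intelligence*, 97(1–2), 1997.

[Hir22] S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

[HJLT96] T. Hancock, T. Jiang, M. Li, and J. Tromp. Lower bounds on learning decision lists and trees. *Information and Computation*, 126(2), 1996.

[KST23] C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In *SODA*, 2023. arXiv:2210.06375.

[KST24a] C. Koch, C. Strassle, and L.-Y. Tan. Superconstant inapproximability of decision tree learning. arXiv:2407.01402, 2024.

[KST24b] C. Koch, C. Strassle, and L.-Y. Tan. Fast decision tree learning solves hard coding-theoretic problems. arXiv:2409.13096, 2024.

[RGH94] R. B. Rao, R. Greiner, and T. Hancock. Exploiting the absence of irrelevant information: What you don't know can help you. In *AAAI Fall Symposium on Relevance*, 1994.

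[Uma99] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*, 1999.

[Var26] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
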